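# The exact range of $L^p$ stability for variable-coefficient Riesz fractional diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $d$-dimensional Riesz space fractional diffusion equation (RSFDE) whose time derivative is multiplied by a measurable coefficient $e(\boldsymbol x,t)$ with $0<\check e\le e\le\hat e$. Let $\chi=\hat e/\check e>1$ and $1<p<\infty$. For zero initial data, we prove that the time derivative and the diffusion term are bounded in $L^p$ by the source, uniformly over all such coefficients, if and only if
$$\frac{2\sqrt\chi}{\sqrt\chi+1}<p<\frac{2\sqrt\chi}{\sqrt\chi-1}.$$
The constants are explicit and independent of the dimension and the fractional orders. The same statement holds, uniformly over the grids, for the backward Euler scheme with fractional centered differences. The proof rests on the inequality $\|\partial_tu-Ku\|_p\le(p^*-1)\|\partial_tu+Ku\|_p$ for $u(0)=0$, where $p^*=\max\{p,p/(p-1)\}$. We establish it whenever $-K$ generates a real symmetric contraction semigroup on a finite measure space, and show that the constant is optimal for the Riesz operator. We also prove that the quasi-compact Crank–Nicolson scheme is $L^2$-stable for $\chi\le81$. In one dimension and for large $\chi$, it is exponentially unstable for a suitable time step and a mesh-dependent coefficient.

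**Key words.** Riesz space fractional diffusion equation; Measurable coefficient; Maximal regularity; Preconditioner; Quasi-compact scheme

**AMS subject classifications.** 35R11; 35B65; 65M12; 65F08

## 1. Introduction

Fractional derivatives are a standard tool for describing transport with long jumps, with applications in physics, chemistry and biology [21] and in groundwater hydrology [4]. In the last of these, the properties of the medium are often discontinuous and vary on many scales.

In this work, we consider the $d$-dimensional RSFDE
$$
\left\{\begin{aligned}
&e(\boldsymbol x,t)\,\partial_tu=\sum_{i=1}^d\kappa_i\,\partial_{x_i}^{\alpha_i}u+f(\boldsymbol x,t), &&(\boldsymbol x,t)\in\Omega\times(0,T],\\
&u(\boldsymbol x,t)=0, &&\boldsymbol x\notin\Omega,\\
&u(\boldsymbol x,0)=0, &&\boldsymbol x\in\Omega,
\end{aligned}\right.\tag{1.1}
$$
where $\Omega=\prod_{i=1}^d(L_i,R_i)$, $1<\alpha_i<2$, $\kappa_i\ge0$ and $\kappa_1>0$. The Riesz derivative $\partial_{x_i}^{\alpha_i}$ has Fourier symbol $-|\xi_i|^{\alpha_i}$, and we write $K=-\sum_i\kappa_i\partial_{x_i}^{\alpha_i}$. An initial value in the domain of $K$ can be moved into the source by subtraction. In solute transport, $e$ is the retardation factor. We assume only that it is measurable and that
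$$0<\check e\le e(\boldsymbol x,t)\le\hat e,$$
and we call $\chi=\hat e/\check e>1$ the contrast.

Difference schemes for (1.1) were proposed by Zhang et al. [27], starting from the fractional centered difference (FCD) formula [8]. Preconditioners based on the sine transform have been analyzed for constant coefficients [13] and for variable ones [14, 20]. In particular, She, Zhang, Gu and Serra-Capizzano [25] treated a quasi-compact Crank–Nicolson scheme. They bounded the rate of preconditioned GMRES at each time level in terms of the contrast alone, without any smoothness of $e$, and named oscillating and discontinuous coefficients among the subjects for further work. Their bound concerns one time level and the Euclidean norm. It raises the question of what the contrast alone controls over the whole evolution, and in which norms.

For $p=2$, multiplying (1.1) by $\partial_tu$ gives
$$\|\partial_tu\|_p+\|Ku\|_p\le C\|f\|_p\tag{1.2}$$
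at every contrast. This says little about how strongly $\partial_tu$ can concentrate, for which one needs $p>2$.

For constant $e$, estimate (1.2) holds for all $1<p<\infty$ by a theorem of Lamberton [19]. See [17] for time discretizations. A perturbation argument then covers measurable $e$ when $p$ is close to $2$. For the Laplacian, this is the improved duality estimate of Cañizo, Desvillettes and Fellner [7], whose range is expressed through a maximal regularity constant that is not computed. Some restriction on $p$ is necessary, as the examples of Pierre and Schmitt [24] and Krylov [18] show for second-order equations.

Exact ranges of this kind are known for elliptic equations in the plane, through the work of Astala [1] and of Astala, Iwaniec and Saksman [2]. Their proofs use quasiconformal mappings. A related exact result is that the difference of two squared Riesz transforms has norm $p^*-1$ [12, 22], which rests on Burkholder's martingale inequality [6]. To the best of our knowledge, the exact range for (1.1) has not been determined before.

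The main contribution of this paper is to determine it. For $1<p<\infty$, estimate (1.2) holds uniformly over all coefficients with values in $[\check e,\hat e]$ exactly when
$$p_-<p<p_+,\qquad p_\pm=\frac{2\sqrt\chi}{\sqrt\chi\mp1}.\tag{1.3}$$
The backward Euler FCD scheme has the same range and the same constants, with arbitrary time steps. For a bounded source, $\partial_tu$ always belongs to weak $L^{p_+}$, but it can fail to belong to $L^{p_+}$. The quasi-compact scheme behaves differently, already for $p=2$. It is stable when $\chi\le81$, whereas for $d=1$ and large $\chi$ a coefficient varying on the grid scale makes it exponentially unstable at a suitable time step.

Several of our tools come from earlier work. The function $\Psi_\lambda$ of Section 3, and its integration in $\lambda$, are known from the study of Burkholder's function [3, 23]. The splitting in Lemma 3.3 is of Brézis–Strauss type [5]. Such splittings have recently been used to prove, among other things, weak type $(1,1)$ bounds for commuting self-adjoint sub-Markov generators [26]. The reduction to constant coefficients is the Cayley transform used in [2, 9], and our extremal coefficients are staircase laminates in the sense of Faraco [10]. The new step is Lemma 3.3. There the splitting is carried out in time only, separately at each point of space, which is why neither the dimension nor the nonlocality affects the result.

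The paper is organized as follows. Section 2 presents the schemes and the notation. Section 3 introduces a constant-coefficient preconditioner and proves the stability estimates. Section 4 shows that they are sharp, and Section 5 treats the quasi-compact scheme. Conclusions are drawn in Section 6, and two auxiliary lemmas are proved in Appendices A and B.

## 2. Numerical schemes of multi-dimensional cases

Let $h_i=(R_i-L_i)/(N+1)$, and consider the $N^d$ interior points of the corresponding uniform grid. Let $0=t_0<\dots<t_M=T$ be arbitrary, and put
$$\Delta t_m=t_m-t_{m-1},\qquad \delta_tu^m=\frac{u^m-u^{m-1}}{\Delta t_m}.$$
The FCD weights $s_j=s_j^{(\alpha)}$ are the Fourier coefficients of $|2\sin(\theta/2)|^\alpha$; see [8]. They satisfy
$$s_0>0,\qquad s_{-j}=s_j<0\ \ (j\ge1),\qquad \sum_{j\in\mathbb Z}s_j=0,\qquad s_j\sim-C_\alpha j^{-1-\alpha}\ \ (j\to\infty),\tag{2.1}$$
with $C_\alpha>0$. Let $S_\alpha=[s_{i-j}]_{i,j=1}^N$ and
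$$K_h=\sum_{i=1}^d\kappa_ih_i^{-\alpha_i}\,I\otimes\cdots\otimes S_{\alpha_i}\otimes\cdots\otimes I,$$
where $S_{\alpha_i}$ acts on the $i$th coordinate. By (2.1), $K_h$ is symmetric and diagonally dominant. The backward Euler FCD scheme is
$$e^m\delta_tu^m+K_hu^m=f^m,\qquad1\le m\le M,\tag{2.2}$$
where $e^m$ is any grid function with values in $[\check e,\hat e]$.

For the quasi-compact scheme of [25], take a uniform step $\Delta t$ and put
$$B_\alpha=I+\frac{\alpha}{24}\operatorname{tridiag}(1,-2,1),\qquad G_\alpha=B_\alpha^{-1}S_\alpha .$$
The spectrum of $B_\alpha$ lies in $[2/3,1]$, so $\|G_\alpha\|_2\le6$. Define $\widetilde K_h$ like $K_h$, with $G_{\alpha_i}$ in place of $S_{\alpha_i}$. After multiplying by the inverse of the compact operator and absorbing it into the source, the scheme reads
$$e^m\delta_tu^m+\widetilde K_h\bar u^m=f^m,\qquad \bar u^m=\tfrac12(u^m+u^{m-1}).\tag{2.3}$$

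Our upper bounds for (1.1) use only one property of the spatial operator. Let $X$ be a finite measure space. We call a nonnegative self-adjoint operator $K$ on the real space $L^2(X)$ *admissible* if $\exp(-sK)$ is a contraction in the $L^1$ norm for all $s>0$. It is then a contraction on every $L^p(X)$, and we denote the domain of $K$ in $L^p(X)$ by $D_p(K)$.

The Riesz operator in (1.1) is defined by closing its quadratic form on $C_c^\infty(\Omega)$. The closure is a Dirichlet form, so this operator is admissible [11]. Moreover, $C_c^\infty(\Omega)\subset D_p(K)$ for all $1<p<\infty$.

We treat the following two settings together. In both, $L^p$ and $\|\cdot\|_p$ refer to $X\times(0,T)$, and $1<p<\infty$.

- **(C)** $K$ is admissible and $\partial=\partial_t$. The space $\mathcal X_p$ consists of all $u\in W^{1,p}(0,T;L^p(X))\cap L^p(0,T;D_p(K))$ with $u(0)=0$.
- **(D)** $X$ is a finite set of points of equal mass, and $\partial=\delta_t$. The matrix $K$ is real, symmetric and weakly diagonally dominant, with nonnegative diagonal. A sequence $(v^m)$ is identified with the function equal to $v^m$ on $(t_{m-1},t_m]$, and $L^p$ is restricted to such functions. The space $\mathcal X_p$ consists of all sequences with $u^0=0$.

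Equation (1.1) is an instance of (C). Scheme (2.2) is an instance of (D), with mass $h_1\cdots h_d$ at each grid point. Both take the form
$$Au:=e\,\partial u+Ku=f,\qquad u\in\mathcal X_p .$$

## 3. Constant-coefficient preconditioner

We first fix some notation. Put $p^*=\max\{p,p/(p-1)\}$ and
$$\gamma=\sqrt{\hat e\,\check e},\qquad c=\frac{\gamma-e}{\gamma+e},\qquad q=\frac{\sqrt\chi-1}{\sqrt\chi+1}.$$
Then $|c|\le q$, with equality exactly where $e\in\{\check e,\hat e\}$. The exponents $p_-$ and $p_+$ are conjugate, and (1.3) is equivalent to $q(p^*-1)<1$.

We precondition $A$ by
$$P=\gamma\partial+K .$$
Since $(1+c)e=\gamma(1-c)$, we have $(1+c)A=P-c(\gamma\partial-K)$. Once $P$ is known to be invertible, this gives
$$(1+c)AP^{-1}=I-cU,\qquad U=(\gamma\partial-K)P^{-1}.\tag{3.1}$$
The task is therefore to find the norm of $U$. We begin with three lemmas.

For $(w,z)\in\mathbb R^2$, let
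$$a=\max\{|w|,|z|\},\qquad b=|w+z|-a .$$
If $|w|\ge|z|$, then $b=z\operatorname{sgn}w$, and symmetrically in the other case. Hence
$$|w+z|=a+b,\qquad|w-z|=a-b,\qquad ab=wz,\qquad|b|=\min\{|w|,|z|\}.\tag{3.2}$$
For $\lambda\ge0$, define
$$\Psi_\lambda(w,z)=(a-\lambda)_+\,(b-\lambda).$$
This function is continuous, and $|\Psi_\lambda|\le2a^2$.

**Lemma 3.1.** *For all $w,z\in\mathbb R$,*
$$\Psi_\lambda(w,z)\le(w-v)(z-v)\qquad\text{if }|v|=\lambda,\tag{3.3}$$
$$\Psi_\lambda(w,z)\le(w-v)z+\lambda|w-v|\qquad\text{if }|v|\le\lambda.\tag{3.4}$$

*Proof.* If $a\le\lambda$, the left side of (3.3) vanishes and the right side is nonnegative. If $a>\lambda$, then (3.2) gives
$$\Psi_\lambda=wz-\lambda|w+z|+\lambda^2\le wz-v(w+z)+v^2,$$
which is (3.3).

The right side of (3.4) is piecewise affine in $v$. Its minimum over $[-\lambda,\lambda]$ is attained at $v=\pm\lambda$, or at $v=w$ if $|w|\le\lambda$. At $v=\pm\lambda$, inequality (3.4) follows from (3.3). At $v=w$ the right side is zero, while $\Psi_\lambda\le0$ because $b\le|w|\le\lambda$. ∎

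**Lemma 3.2** ([6]). *For $p>2$ and $x,y\ge0$,*
$$y^p-(p-1)^px^p\le p\left(1-\tfrac1p\right)^{p-1}\bigl(y-(p-1)x\bigr)(x+y)^{p-1}.$$

A proof is recalled in Appendix A. The next lemma is the source of all the upper bounds in this section.

**Lemma 3.3.** *In settings (C) and (D), every $u\in\mathcal X_2$ satisfies*
$$\int_0^T\!\!\int_X\Psi_\lambda(\gamma\partial u,-Ku)\le0\qquad\text{for all }\lambda\ge0.\tag{3.5}$$

*Proof.* Rescaling time, we may assume $\gamma=1$. We write $(\cdot,\cdot)$ for the inner product of $L^2(X)$.

*Step 1: discrete time.* Let $X$ be any finite measure space and let $K=(I-\Pi)/\varepsilon$, where $\varepsilon>0$ and $\Pi$ is self-adjoint and contractive in $L^1(X)$ and $L^2(X)$. This includes (D), since $\Pi=I-\varepsilon K$ is symmetric with absolute column sums at most one when $\varepsilon$ is small.

Let $u^0=0$ and $u^1,\dots,u^M\in L^2(X)$, and put $w^m=\delta_tu^m$ and $z^m=-Ku^m$. Starting from $\phi^{M+1}=0$, define at each point of $X$, for $m=M,\dots,1$,
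$$
v^m=\max\Bigl\{-\lambda,\ \min\Bigl\{\lambda,\ w^m+\frac{\phi^{m+1}}{\Delta t_m}\Bigr\}\Bigr\},\qquad
\phi^m=\phi^{m+1}+\Delta t_m(w^m-v^m).\tag{3.6}
$$
If $\phi^m>0$ then $v^m=\lambda$, and if $\phi^m<0$ then $v^m=-\lambda$. Thus
$$|v^m|\le\lambda,\qquad v^m\phi^m=\lambda|\phi^m|.\tag{3.7}$$

We claim that, pointwise,
$$\Delta t_m\,\Psi_\lambda(w^m,z^m)\le(\phi^m-\phi^{m+1})z^m+\lambda|\phi^{m+1}|-\lambda|\phi^m|.\tag{3.8}$$
Where $\phi^m=0$, we have $|\phi^{m+1}|=\Delta t_m|w^m-v^m|$, and (3.8) is (3.4). Where $\phi^m\ne0$, we have $|v^m|=\lambda$, and (3.7) gives
$$\lambda|\phi^{m+1}|-\lambda|\phi^m|\ge v^m(\phi^{m+1}-\phi^m).$$
The right side of (3.8) is then at least $\Delta t_m(w^m-v^m)(z^m-v^m)$, and (3.3) applies.

Integrate (3.8) over $X$ and sum over $m$. The last two terms telescope to $-\lambda\|\phi^1\|_{L^1(X)}\le0$. It remains to prove that
$$\Sigma:=\sum_{m=1}^M(\phi^m-\phi^{m+1},Ku^m)\ge0 .$$
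We sum by parts, using $u^0=0$, $\phi^{M+1}=0$ and the symmetry of $K$, and then insert (3.6):
$$
\Sigma=\sum_{m=1}^M(K\phi^m,u^m-u^{m-1})
=\sum_{m=1}^M\Delta t_m(K\phi^m,v^m)+\sum_{m=1}^M(K\phi^m,\phi^m-\phi^{m+1}).
$$
Each term of the first sum is nonnegative, because (3.7) and the $L^1$ contractivity of $\Pi$ give
$$\varepsilon(K\phi^m,v^m)=\lambda\|\phi^m\|_{L^1(X)}-(\Pi\phi^m,v^m)\ge0 .$$
Since $K$ is positive semidefinite,
$$(K\phi^m,\phi^m-\phi^{m+1})\ge\tfrac12(K\phi^m,\phi^m)-\tfrac12(K\phi^{m+1},\phi^{m+1}).$$
The second sum is therefore at least $\frac12(K\phi^1,\phi^1)\ge0$. This proves (3.5) in discrete time.

*Step 2: setting (C).* The functional $(w,z)\mapsto\iint\Psi_\lambda(w,z)$ is continuous on $L^2\times L^2$, since $\Psi_\lambda$ is continuous and has quadratic growth. Let
$$K_\varepsilon=\bigl(I-\exp(-\varepsilon K)\bigr)/\varepsilon .$$
For $u\in C^1([0,T];L^2(X))$ with $u(0)=0$, apply Step 1 to $u^m=u(t_m)$ and let the steps tend to zero. This gives (3.5) for $K_\varepsilon$. By density, it holds for all $u\in W^{1,2}(0,T;L^2(X))$ with $u(0)=0$. Finally, if $u\in\mathcal X_p$, then $K_\varepsilon u\to Ku$ in $L^p$ as $\varepsilon\to0$, by dominated convergence. Using this with $p=2$ completes the proof. ∎

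We can now bound $U$.

**Theorem 3.4.** *In settings (C) and (D), for $1<p<\infty$ and $u\in\mathcal X_p$,*
$$\|\gamma\partial u-Ku\|_p\le(p^*-1)\,\|\gamma\partial u+Ku\|_p.\tag{3.9}$$
*Moreover, $P:\mathcal X_p\to L^p$ is bijective, $\|U\|_p\le p^*-1$, and*
$$\max\{\gamma\|\partial u\|_p,\ \|Ku\|_p\}\le\frac{p^*}{2}\,\|Pu\|_p.\tag{3.10}$$

*Proof.* Put $w=\gamma\partial u$ and $z=-Ku$, so that $Pu=w-z$. For $p=2$, Lemma 3.3 with $\lambda=0$ gives $\iint wz\le0$, which is (3.9).

Let $p>2$. Direct integration yields
$$\int_0^\infty\lambda^{p-3}\Psi_\lambda(w,z)\,d\lambda=\frac{a^{p-1}\bigl(pb-(p-2)a\bigr)}{p(p-1)(p-2)} .$$
The same integral with $|\Psi_\lambda|$ is at most $2a^p/(p-2)$. Lemma 3.3 and Fubini's theorem therefore give
$$\iint a^{p-1}\bigl(pb-(p-2)a\bigr)\le0 .$$
Apply Lemma 3.2 with $y=a+b$ and $x=a-b$. Then $x+y=2a$ and $y-(p-1)x=pb-(p-2)a$. Integrating and using (3.2), we obtain (3.9).

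For $p<2$ we use duality. In (D), $P$ is block triangular with invertible diagonal blocks. The adjoint of $\delta_t$ is $\phi\mapsto(\phi^m-\phi^{m+1})/\Delta t_m$ with $\phi^{M+1}=0$, which is the backward difference on the reversed grid. In (C) with bounded $K$, the inverse of $P$ is the causal convolution with the self-adjoint kernel $\gamma^{-1}\exp(-tK/\gamma)$. Since $U=I-2KP^{-1}$, in both cases
$$U^*=\mathcal R\,U\,\mathcal R,\tag{3.11}$$
where $\mathcal R$ is time reversal and, in (D), the operator $U$ on the right belongs to the reversed grid. This proves (3.9) for $p<2$ in these cases. For general admissible $K$, apply the result to $K_\varepsilon$ and let $\varepsilon\to0$.

Inequality (3.10) follows from (3.9) by the triangle inequality. In (C), it shows that $P$ is injective with closed range. By Duhamel's formula, the range contains the dense set $C([0,T];D_p(K))$. Hence $P$ is bijective. Its inverse is the same convolution as before, so (3.11) remains valid. ∎

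The main stability theorem follows from (3.1).

**Theorem 3.5.** *In settings (C) and (D), let $e$ be measurable with values in $[\check e,\hat e]$, and let $p_-<p<p_+$. Then*
$$\|(I-cU)^{-1}\|_p\le\frac1{1-q(p^*-1)}.\tag{3.12}$$
*For every $f\in L^p$, the equation $e\,\partial u+Ku=f$ has a unique solution $u\in\mathcal X_p$, and*
$$\max\{\gamma\|\partial u\|_p,\ \|Ku\|_p\}\le\frac{p^*(1+q)}{2\bigl(1-q(p^*-1)\bigr)}\,\|f\|_p.\tag{3.13}$$
*For any initial guess $u_0\in\mathcal X_p$, the preconditioned iteration*
$$r_k=(1+c)(f-Au_k),\qquad u_{k+1}=u_k+P^{-1}r_k$$
*satisfies $\|r_k\|_p\le\bigl(q(p^*-1)\bigr)^k\|r_0\|_p$.*

*Proof.* By Theorem 3.4, $\|cU\|_p\le q(p^*-1)<1$, and the Neumann series gives (3.12). By (3.1), $Au=f$ is equivalent to $(I-cU)Pu=(1+c)f$. Together with (3.10), this gives existence, uniqueness and (3.13). Finally, (3.1) shows that $r_{k+1}=cUr_k$. ∎

Next we turn to the endpoint, where Lemma 3.3 is used at each level $\lambda$ separately.

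**Theorem 3.6.** *In settings (C) and (D), let $e$ be as above, let $f$ be bounded, and let $u\in\mathcal X_2$ solve $Au=f$. Then, for all $s>0$,*
$$\bigl|\{\max(\gamma|\partial u|,|Ku|)>s\}\bigr|\le4\chi\,\bigl(p_+\|f\|_\infty\bigr)^{p_+-2}\,\|f\|_2^2\;s^{-p_+}.$$

*Proof.* Put $w=\gamma\partial u$, $z=-Ku$, $F=\|f\|_\infty$ and $\beta=\chi^{-1/2}$. We may assume $F>0$. Note that $\beta=(1-q)/(1+q)$ and $p_+=2/(1-\beta)$.

The equation says that $w-z=c(w+z)+(1+c)f$. By (3.2), $a-b\le q(a+b)+(1+q)|f|$, that is, $b\ge\beta a-|f|$. Lemma 3.3 now gives
$$\beta\iint(a-\lambda)_+^2\le\iint(a-\lambda)_+\bigl((1-\beta)\lambda+|f|\bigr).\tag{3.14}$$
Let $\Phi(\lambda)=\iint(a-\lambda)_+^2$. At $\lambda=0$, inequality (3.14) and the Cauchy–Schwarz inequality give $\Phi(0)\le\chi\|f\|_2^2$. Since $\Phi'(\lambda)=-2\iint(a-\lambda)_+$, inequality (3.14) also gives
$$2\beta\,\Phi(\lambda)+\bigl((1-\beta)\lambda+F\bigr)\Phi'(\lambda)\le0 .$$
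As $(p_+-2)(1-\beta)=2\beta$, the function $((1-\beta)\lambda+F)^{p_+-2}\Phi(\lambda)$ is nonincreasing. Hence
$$\Phi(\lambda)\le\chi\|f\|_2^2\Bigl(\frac{p_+F}{2\lambda}\Bigr)^{p_+-2}.$$
The claim follows from $|\{a>s\}|\le4s^{-2}\Phi(s/2)$. ∎

We close this section with two remarks.

*Remark 3.7.* The constants above depend only on $p$ and $\chi$. They do not depend on $d$, $\alpha_i$, $\kappa_i$, $T$ or the grids. The results apply equally to the Riesz operator on any bounded open set, and to the Dirichlet and Neumann Laplacians on a bounded domain.

*Remark 3.8.* Consider the conservative equation $\partial_t(ev)+Kv=0$ with $(ev)(0)=g$, understood in time-integrated form. Then $u=\int_0^tv$ solves $e\,\partial_tu+Ku=g$. For $p$ in the range (1.3), Theorem 3.5 gives a unique solution $v\in L^p$, and
$$\gamma\|v\|_p\le C(p,\chi)\,T^{1/p}\|g\|_{L^p(X)}.$$
For the Neumann Laplacian, this is the improved duality estimate of [7], with an explicit range that is independent of the domain and the dimension.

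## 4. Sharpness results

In this section, $K$ is the Riesz operator of (1.1), or the matrix $K_h$. The data $d$, $\alpha_i$, $\kappa_i$, $\Omega$ and $T$ are arbitrary and fixed. For a smooth function $u$ we write $\mathcal Du=(\gamma\partial_tu,-Ku)$.

A *laminate* is a probability measure on the $(w,z)$-plane obtained from the unit mass at the origin by finitely many splittings. Each splitting replaces one atom by two atoms on a horizontal or vertical line through it, preserving mass and barycenter. The first lemma realizes horizontal splittings by oscillations in time, and vertical ones by oscillations in space.

**Lemma 4.1.** *Let $\nu$ be a laminate, let $Q=\Omega\times J$ for an open interval $J\subset(0,T)$, and let $1<p<\infty$ and $\varepsilon>0$. There are $u\in C_c^\infty(Q)$ and a measurable map $Z:Q\to\operatorname{supp}\nu$ such that*
$$\|\mathcal Du-Z\|_{L^p(Q)}<\varepsilon,\qquad\left|\frac{|\{Z=\zeta\}|}{|Q|}-\nu(\{\zeta\})\right|<\varepsilon\quad\text{for all }\zeta\in\operatorname{supp}\nu.$$

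*Proof.* Let $\varphi\in C_c^\infty(Q)$. As $|\omega|\to\infty$, uniformly on $Q$,
$$\mathcal D\Bigl(\frac{\varphi\exp(\mathrm i\omega t)}{\mathrm i\gamma\omega}\Bigr)=\bigl(\varphi\exp(\mathrm i\omega t),\,0\bigr)+o(1),$$
$$\mathcal D\Bigl(-\frac{\varphi\exp(\mathrm i\omega x_1)}{\kappa_1|\omega|^{\alpha_1}}\Bigr)=\bigl(0,\,\varphi\exp(\mathrm i\omega x_1)\bigr)+o(1).$$
The first relation is immediate. The second follows from Fourier inversion in $\boldsymbol x$ and dominated convergence, since $|\xi_1+\omega|^{\alpha_1}/|\omega|^{\alpha_1}\to1$.

Let $V\subset Q$ be measurable, and let $\theta$ be a bounded real $1$-periodic function with mean zero. Approximate $\mathbf 1_V$ in $L^p(Q)$ by a function $\varphi$, and then approximate $\theta$ in $L^p(0,1)$ by a trigonometric polynomial with mean zero. The two relations show that the $L^p$ distances of
$$\bigl(\mathbf 1_V\,\theta(nt),\,0\bigr)\qquad\text{and}\qquad\bigl(0,\,\mathbf 1_V\,\theta(nx_1)\bigr)\tag{4.1}$$
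from $\mathcal DC_c^\infty(Q)$ tend to zero as $n\to\infty$.

We argue by induction on the number of splittings, starting from $u=0$ and $Z=0$. To split an atom $\zeta$, take $V=\{Z=\zeta\}$. Let $\theta$ take the two displacements as its values, on intervals whose lengths are the two relative weights. Add the appropriate field in (4.1) to $Z$. Rapidly oscillating periodic functions converge weakly to their means, so the two parts of $V$ have the required proportions in the limit $n\to\infty$. Starting with a smaller $\varepsilon$ and taking $n$ large completes the step. ∎

**Lemma 4.2.** *Let $0<\beta<1$ and $r=2/(1-\beta)$. There are laminates $\nu_n$ whose atoms all lie on the lines $z=\beta w$ and $z=w/\beta$, apart from two atoms that do not depend on $n$, and for which $\int|w|^r\,d\nu_n\to\infty$.*

*Proof.* Fix an integer $j_0>r$, so that $\beta(j+1)<j$ for $j\ge j_0$. Split the origin into $(\pm j_0,0)$, and then split $(j_0,0)$ into $(j_0,\pm j_0)$. The two exceptional atoms are $(-j_0,0)$ and $(j_0,-j_0)$.

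For $j=j_0,\dots,n-1$, perform the splittings
$$(j,j)\ \to\ (j,\beta j),\ (j,j+1),\qquad\quad(j,j+1)\ \to\ (\beta(j+1),j+1),\ (j+1,j+1).$$
Finally, split $(n,n)$ into $(n,\beta n)$ and $(n,n/\beta)$.

The mass $\pi_j$ that reaches $(j,j)$ satisfies
$$\frac{\pi_{j+1}}{\pi_j}=\frac{j}{j+r/2}\Bigl(1-\frac{r/2}{j+1}\Bigr)=1-\frac rj+\mathcal O(j^{-2}).$$
Thus $\pi_j\sim Cj^{-r}$ and $\pi_j-\pi_{j+1}\sim Crj^{-r-1}$ for some $C>0$. The mass $\pi_j-\pi_{j+1}$ is left at points with $w\ge\beta j$. Hence $\int|w|^r\,d\nu_n$ grows at least like a positive multiple of $\log n$. ∎

We call $e$ *two-valued* if it takes only the values $\check e$ and $\hat e$. In the next theorem, the inverse of a noninvertible operator is given infinite norm.

**Theorem 4.3.** *For equation (1.1) and every $1<p<\infty$, we have $\|U\|_p=p^*-1$ and*
$$\sup_{e\ \text{two-valued}}\|(I-cU)^{-1}\|_p=\begin{cases}\dfrac1{1-q(p^*-1)},&p_-<p<p_+,\\[2mm]\infty,&\text{otherwise.}\end{cases}$$
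*For scheme (2.2), both equalities hold after also taking the supremum over all grids. In particular, no estimate (1.2) that is uniform in the coefficient and the grids holds outside the range (1.3).*

*Proof.* For two-valued $e$ we have $|c|=q$. Hence $(I-cU)^*=c^{-1}(I-cU^*)c$ is isometrically similar to $I-cU^*$. By (3.11), it suffices to treat $p\ge2$. The upper bounds are Theorems 3.4 and 3.5.

Consider the Lipschitz functions
$$F_1=|w+z|,\qquad F_2=|w-z|,\qquad F_3=|F_2-qF_1|.$$
Given $u\in C_c^\infty(\Omega\times(0,T))$, put $(w,z)=\mathcal Du$ and $y=Pu$. Choose $c=q$ where $w^2\ge z^2$, and $c=-q$ elsewhere. This defines a two-valued coefficient, for which
$$|Uy|=F_1,\qquad|y|=F_2,\qquad|(I-cU)y|=F_3 .$$
By Lemma 4.1, every laminate $\nu$ with $\|F_2\|_{L^p(\nu)}>0$ therefore gives
$$\|U\|_p\ge\frac{\|F_1\|_{L^p(\nu)}}{\|F_2\|_{L^p(\nu)}},\qquad\sup_e\|(I-cU)^{-1}\|_p\ge\frac{\|F_2\|_{L^p(\nu)}}{\|F_3\|_{L^p(\nu)}}.\tag{4.2}$$

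The same bounds hold for the suprema over grids. Indeed, on samples of a function in $C_c^\infty(\Omega)$, the matrix $K_h$ acts as the Fourier multiplier
$$\sum_i\kappa_i\bigl|2h_i^{-1}\sin(h_i\xi_i/2)\bigr|^{\alpha_i}.$$
This is dominated by the symbol of $K$ and converges to it. So $(\gamma\delta_tu,-K_hu)-\mathcal Du\to0$ uniformly on the grid points under refinement, and the discrete norms of $F_1,F_2,F_3$ converge to the continuous ones. On each grid, $c$ is chosen from the discrete pair by the same rule.

It remains to choose $\nu$. For $p=2$, take equal masses at $(\pm1,0)$. There $F_1=F_2=1$ and $F_3=1-q$.

For $p>2$, use Lemma 4.2 with $\beta=1-2/p$, so that $r=p$. On the two lines,
$$F_2\ge(1-\beta)|w|,\qquad F_1=(p-1)F_2,\qquad F_3=|1-q(p-1)|\,F_2 .$$
Hence $\|F_2\|_{L^p(\nu_n)}\to\infty$, and the two exceptional atoms are negligible. Letting $n\to\infty$ in (4.2) gives the norm of $U$ for all $p>2$, and the second formula for $p<p_+$.

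For $p\ge p_+$, take $\beta=\chi^{-1/2}$. Then $F_3=0$ on the two lines, so $\|F_3\|_{L^p(\nu_n)}$ stays bounded. On the other hand, $\|F_2\|_{L^p(\nu_n)}\ge\|F_2\|_{L^{p_+}(\nu_n)}\to\infty$. This proves the second formula. The last assertion follows from (3.1), since $1-q\le1+c\le1+q$. ∎

For the differential equation, the failure occurs for one fixed coefficient and one fixed source.

**Theorem 4.4.** *There are a two-valued coefficient $e$ and a bounded source $f$ such that the solution $u\in\mathcal X_2$ of (1.1) satisfies $\partial_tu\notin L^{p_+}$.*

*Proof.* Let $Q_k=\Omega\times(2^{-k}T,2^{1-k}T)$ for $k\ge1$, and let $\beta=\chi^{-1/2}$. Apply Lemma 4.1 on $Q_k$ to $\nu_{n_k}$, with $n_k$ large. We obtain $Z_k=(W_k,Y_k)$, extended by zero outside $Q_k$, and $u_k\in C_c^\infty(Q_k)$ such that
$$\|W_k\|_{p_+}\ge k,\qquad|W_k|\le n_k,\qquad\|\mathcal Du_k-Z_k\|_2\le\varepsilon_k .$$
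Here $\varepsilon_k>0$ may be chosen as small as we like after $n_k$.

On $Q_k$, put $e=\gamma Y_k/W_k$ where $Z_k$ lies on one of the two lines, and $e=\check e$ elsewhere. This defines a two-valued coefficient almost everywhere. The sources
$$f_k=(e/\gamma)W_k-Y_k$$
vanish except where $Z_k$ is an exceptional atom, so they are uniformly bounded. Also $\|Au_k-f_k\|_2\le C\varepsilon_k$, with $C$ depending only on $\chi$.

Let $w_k=\gamma\partial_tA^{-1}f_k$. Theorem 3.5 with $p=2$ gives $\|w_k-W_k\|_2\le C\varepsilon_k$. If $\widetilde w_k$ is $w_k$ truncated to $[-n_k,n_k]$, then
$$\|\widetilde w_k-W_k\|_{p_+}^{p_+}\le(2n_k)^{p_+-2}C^2\varepsilon_k^2\le1$$
for small $\varepsilon_k$. Thus $\|w_k\|_{p_+}\ge k-1$.

The map $f\mapsto\partial_tA^{-1}f$ is continuous on $L^2$. If it sent $L^\infty$ into $L^{p_+}$, it would be bounded between these spaces by the closed graph theorem. The sequence $f_k$ shows that it is not. ∎

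## 5. The quasi-compact scheme

For (1.1) and (2.2), the exponent $p=2$ is allowed at every contrast. We now show that the quasi-compact scheme (2.3) shares this property only up to a finite contrast. We need two lemmas.

**Lemma 5.1** ([13]; see also [25]). *The natural $\tau$-matrix approximation $\tau(S_\alpha)$ is symmetric positive definite and is diagonalized by the discrete sine transform, so it commutes with $B_\alpha$. Moreover,*
$$\bigl\|\tau(S_\alpha)^{-1/2}\bigl(S_\alpha-\tau(S_\alpha)\bigr)\tau(S_\alpha)^{-1/2}\bigr\|_2<\tfrac12 .$$

**Lemma 5.2.** *Let $1<\alpha<2$. For fixed $i,j\ge1$, the entry $(G_\alpha)_{ij}$ has a limit $g_{ij}$ as $N\to\infty$, and $g_{jj}>0$. There are distinct indices $i,j,l$ with*
$$g_{ij}\,g_{jl}\,g_{li}\ne g_{ji}\,g_{lj}\,g_{il}.\tag{5.1}$$

The proof is given in Appendix B. The following theorem builds on the numerical range argument of [25].

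**Theorem 5.3.** *Let $\chi\le81$ and $u^0=0$. For every $d$, $N$, $\Delta t$ and every coefficient with values in $[\check e,\hat e]$, the solution of (2.3) satisfies*
$$\max\{\gamma\|\delta_tu\|_2,\ \|\widetilde K_h\bar u\|_2\}\le126\,\|f\|_2 .$$

*Proof.* We omit the index $\alpha$. Let $H$ be the symmetric matrix whose norm is bounded in Lemma 5.1, and let $\widehat G=B^{-1}\tau(S)$. Then
$$\widehat G^{-1/2}G\,\widehat G^{-1/2}=I+B^{-1/2}HB^{1/2}=I+\exp(\mathcal C)H,$$
where $\mathcal CY=LY-YL$ and $L=-\frac12\log B$. The spectrum of $L$ lies in $[0,\ell]$ with $\ell=\frac12\log\frac32$. Replacing $L$ by $L-\frac\ell2I$ shows that $\|\mathcal CY\|_2\le\ell\|Y\|_2$.

The map $\mathcal C$ exchanges symmetric and skew-symmetric matrices. So the symmetric part of the matrix above is at least $1-\frac12\cosh\ell$, and its skew part has norm at most $\frac12\sinh\ell$. It follows that the numerical range of $G$ lies in the sector $\{\zeta\ne0:|\arg\zeta|\le\omega\}$, where
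$$\tan\omega=\frac{\sinh\ell}{2-\cosh\ell}=\frac1{4\sqrt6-5}.$$
The numerical range of the Kronecker sum $\widetilde K_h$ lies in the same sector.

For imaginary $\sigma$ and any complex vector $v$, the cross term in $\|(\sigma\pm\widetilde K_h)v\|_2^2$ has modulus at most $\sin\omega\,(|\sigma|^2\|v\|_2^2+\|\widetilde K_hv\|_2^2)$. Hence
$$\bigl\|(\sigma-\widetilde K_h)(\sigma+\widetilde K_h)^{-1}\bigr\|_2\le\Bigl(\frac{1+\sin\omega}{1-\sin\omega}\Bigr)^{1/2}<1.23.\tag{5.2}$$

Let $\widetilde U$ map $y=\gamma\delta_tu+\widetilde K_h\bar u$ to $\gamma\delta_tu-\widetilde K_h\bar u$. It is a block lower triangular Toeplitz matrix. Its generating function is the matrix in (5.2) with
$$\sigma=\frac{2\gamma}{\Delta t}\cdot\frac{1-\zeta}{1+\zeta}.$$
This function is rational in $\zeta$ and has no pole in $|\zeta|\le1$. Its norm on the unit circle is at most $1.23$, so $\|\widetilde U\|_2\le1.23$.

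As in (3.1), we have $(I-c\widetilde U)y=(1+c)f$. Since $q\le0.8$, this gives $\|y\|_2\le(1.8/0.016)\|f\|_2$. The two quantities to be estimated are the norms of $\frac12(y\pm\widetilde Uy)$, which are at most $1.115\|y\|_2\le126\|f\|_2$. ∎

**Theorem 5.4.** *Let $d=1$ and $1<\alpha<2$. There are constants $\chi_0$, $N_0$ and $\vartheta>1$, depending only on $\alpha$, with the following property. Suppose that $\chi\ge\chi_0$, $N\ge N_0$ and $\Delta t=2\gamma h_1^\alpha/\kappa_1$. Then there is a two-valued coefficient $e^m$, of period three in $m$, for which the solution map $u^0\mapsto u^{3n}$ of (2.3) with $f=0$ has spectral radius at least $\vartheta^n$.*

*Proof.* Let $i,j,l$ satisfy (5.1), and put $\varepsilon=\chi^{-1/2}$. At successive time levels, let $k$ run periodically through $i,j,l$. Set $e^m=\check e$ at node $k$ and $e^m=\hat e$ at all other nodes. With our choice of $\Delta t$, one step of (2.3) is multiplication by
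$$I-2(E_k+G)^{-1}G,$$
where $E_k$ is diagonal with entry $\varepsilon$ at $k$ and $1/\varepsilon$ elsewhere.

Recall that $\|G\|_2\le6$ and $G_{kk}\to g_{kk}>0$. Deleting row and column $k$ from $E_k+G$ leaves a block whose inverse is $\mathcal O(\varepsilon)$, and the corresponding Schur complement is $G_{kk}+\mathcal O(\varepsilon)$. Hence, with $\mathbf e_k$ the $k$th unit vector,
$$I-2(E_k+G)^{-1}G=R_k+\mathcal O(\varepsilon),\qquad R_k=I-\frac{2\,\mathbf e_k\mathbf e_k^\top G}{G_{kk}},$$
in the spectral norm and uniformly for large $N$. Listing the indices $i,j,l$ first, we have
$$R_lR_jR_i=\begin{bmatrix}C_N&*\\0&I\end{bmatrix},\tag{5.3}$$
with a uniformly bounded off-diagonal block. As $N\to\infty$, the $3\times3$ block $C_N$ tends to $C=\widehat R_l\widehat R_j\widehat R_i$. Here $\widehat R_k$ is defined like $R_k$ from the limits in Lemma 5.2, restricted to the three indices.

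Each $\widehat R_k$ is an involution. Thus $|\det C|=1$ and $C^{-1}=\widehat R_i\widehat R_j\widehat R_l$. When the two products are expanded, the traces of all terms of degree at most two agree, and
$$\operatorname{tr}C-\operatorname{tr}C^{-1}=\frac{8\,(g_{ij}g_{jl}g_{li}-g_{ji}g_{lj}g_{il})}{g_{ii}\,g_{jj}\,g_{ll}}\ne0 .$$
If $C$ had spectral radius at most one, all its eigenvalues would have modulus one. Since $C$ is real, this would force $\operatorname{tr}C^{-1}=\operatorname{tr}C$. So $C$ has an eigenvalue of modulus greater than one.

Choose a closed disc centered at this eigenvalue, contained in $\{|\zeta|>\vartheta\}$ for some $\vartheta>1$, whose boundary avoids the spectrum of $C$. For large $N$, the matrix (5.3) has an eigenvalue in the disc, and its resolvent is uniformly bounded on the boundary. A sufficiently small perturbation therefore leaves the number of eigenvalues in the disc unchanged. The three-step solution map differs from (5.3) by $\mathcal O(\varepsilon)$, so it has an eigenvalue of modulus at least $\vartheta$ once $\chi$ is large. ∎

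*Remark 5.5.* A fixed time interval contains on the order of $N^\alpha$ of these steps, so the growth is exponential in $N^\alpha$. By contrast, when $f=0$ the energy $(Ku,u)$ of (1.1) and (2.2) is nonincreasing for every coefficient. The instability comes from the asymmetry of $B_\alpha^{-1}S_\alpha$. For a symmetric positive definite spatial matrix, the proof of Theorem 5.3 has $\omega=0$ and gives stability at every contrast.

The coefficient in Theorem 5.4 depends on the mesh. The theorem therefore does not conflict with stability results for a fixed smooth coefficient, or with the GMRES bound of [25] for a single time level.

## 6. Conclusions

We have determined the exponents $p$ for which the RSFDE with a measurable retardation coefficient is stable in the sense of (1.2). The range depends only on the contrast, and the backward Euler FCD scheme reproduces it exactly. The result follows from the exact norm $p^*-1$ of the operator $(\gamma\partial_t-K)(\gamma\partial_t+K)^{-1}$, and the worst coefficients are two-valued. The quasi-compact Crank–Nicolson scheme is $L^2$-stable for $\chi\le81$, but it is not unconditionally stable, uniformly in the coefficient, at large contrast.

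Two questions are left open. We have not determined the exact $L^p$ range for Crank–Nicolson time stepping with the symmetric matrix $K_h$, since the proof of Lemma 3.3 uses the backward difference. We also do not know the largest contrast at which the quasi-compact scheme remains stable.

## Appendix A

We prove Lemma 3.2. By homogeneity, assume $x+y=1$. The left side is then
$$h(x)=(1-x)^p-(p-1)^px^p.$$
The right side is $p(1-1/p)^{p-1}(1-px)$, which is the tangent line of $h$ at $x=1/p$. The second derivative
$$h''(x)=p(p-1)\bigl[(1-x)^{p-2}-(p-1)^px^{p-2}\bigr]$$
changes sign once, from positive to negative, at a point $x_0<1/p$. On $[x_0,1]$, the inequality follows from concavity. On $[0,x_0]$, convexity reduces it to the endpoint $x=0$. There it reads $1\le p(1-1/p)^{p-1}$, which is Bernoulli's inequality. ∎

## Appendix B

We prove Lemma 5.2. Let $b_0=1-\alpha/12$ and $b_1=\alpha/24$, and let $\rho\in(-1,0)$ solve $b_1\rho^2+b_0\rho+b_1=0$. Let $k_j=k_{-j}$ be the Fourier coefficients of the nonnegative function
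$$\frac{|2\sin(\theta/2)|^\alpha}{b_0+2b_1\cos\theta}.$$
The sequence $(k_j)$ is the convolution of $(s_j)$ with a multiple of $(\rho^{|j|})$ whose sum is one. By (2.1) and dominated convergence,
$$k_j\sim-C_\alpha j^{-1-\alpha}\qquad(j\to\infty).\tag{B1}$$

For $i\ge0$ and $j\ge1$, define
$$g_{ij}=k_{i-j}-\rho^{\,i}k_j .$$
Then $g_{0j}=0$, and for $i\ge1$,
$$b_1g_{i-1,j}+b_0g_{ij}+b_1g_{i+1,j}=s_{i-j}.$$
Hence column $j$ of $G_\alpha$ equals $(g_{ij})_{i=1}^N+b_1g_{N+1,j}B_\alpha^{-1}\mathbf e_N$. The last term tends to zero, which proves the convergence of the entries. Since $k_0>0$ and $|k_j|\le k_0$, we also have $g_{jj}>0$.

Suppose that equality holds in (5.1) for all distinct $i,j,l$. This is the three-point case of Kolmogorov's cycle criterion for reversibility [16]. Divide by $k_l^2$ and let $l\to\infty$. By (B1),
$$g_{il}/k_l\to1-\rho^{\,i},\qquad g_{li}/k_l\to1,$$
and likewise with $j$ in place of $i$. We obtain $g_{ij}(1-\rho^{\,j})=g_{ji}(1-\rho^{\,i})$. For $i=1$, this reads
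$$(k_{j-1}-\rho k_j)(1-\rho^{\,j})=(k_{j-1}-\rho^{\,j}k_1)(1-\rho).$$
Therefore $k_{j-1}-k_j=\mathcal O(|\rho|^j)$. Since $k_j\to0$, summation gives $k_j=\mathcal O(|\rho|^j)$, which contradicts (B1). ∎

The standard facts on semigroups and on the perturbation of eigenvalues used in Sections 3 and 5 can be found in [15].
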